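# Smoothing and Acceleration for Nonrotational Accretive Operators, with Applications to Variational Systems in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a Banach space whose moduli of convexity and smoothness are of power type. We call an operator nonrotational if its graph stays uniformly away from rotations along ellipses. We prove that an $m$-accretive operator is nonrotational if and only if its flow has the $1/t$ smoothing effect, uniformly over constant forcing terms. If such an operator is also Lipschitz on $X$ and has a zero, an explicit viscosity method with memory converges in norm, with residual $O((\log n/n)^{1+\delta})$ after $n$ evaluations. The exponent $\delta>0$ is independent of the dimension but is not optimized. In $L_p$, $1<p<\infty$, we verify the hypothesis for a class of variational systems built from gradient mappings that are nonexpansive in $L_\infty$. We also obtain a nonlinear version of Stein's estimate for symmetric diffusion semigroups.

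**Keywords:** accretive operators; smoothing effect; variational systems; viscosity method; acceleration.

## 1. Introduction

Let $X$ be a real smooth Banach space with duality mapping $J$, and let $\Pi_C$ be a sunny nonexpansive retraction onto a closed convex set $C$. Given operators $A_1,A_2$ and numbers $\mu_1,\mu_2>0$, the symmetrical variational system asks for $x^*,y^*\in C$ such that

$$\begin{cases}\langle \mu_1A_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0, & \forall x\in C,\\ \langle \mu_2A_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0, & \forall x\in C.\end{cases}\tag{1}$$

Its solutions correspond to the fixed points of $G=\Pi_C(I-\mu_1A_1)\Pi_C(I-\mu_2A_2)$.

In 2020, Ceng and Yuan [1] solved (1), together with a variational inclusion and a countable common fixed point problem, by an implicit viscosity method. They proved norm convergence in uniformly convex and $q$-uniformly smooth spaces, without a rate. We ask how fast such problems can be solved.

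For a nonexpansive mapping $T$ with a fixed point, Cominetti, Soto and Vaisman [2] proved in 2014 that Mann's iteration has residual $\|x_n-Tx_n\|=O(n^{-1/2})$. Halpern and viscosity iterations attain $O(1/n)$ in every normed space [3,4]. In 2022, Park and Ryu [5] determined the exact optimal bound in Hilbert space, which is of order $1/n$. Faster methods therefore need more structure, such as a potential [6], spectral information near the solution [7], or separate access to a gradient part of the operator [8]. These tools do not directly give global results for accretive operators outside Hilbert space.

The same difficulty arises in an older question: when does $u'+Au\ni0$ have the smoothing effect $\|u'(t)\|=O(1/t)$? For linear operators, Hille's resolvent condition gives the answer [9], and Ritt's condition is its discrete counterpart [10]. In 1970, Stein [11] proved the estimate in $L_p$ for linear symmetric diffusion semigroups. In 1971, Brezis [12] proved it for subdifferentials in Hilbert space. In general Banach spaces, Bénilan and Crandall [13] obtained smoothing for operators that are homogeneous of positive degree different from one.

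We treat both questions in spaces with moduli of convexity and smoothness of power type.

- Theorem 1 characterizes the $m$-accretive operators that have the smoothing effect uniformly over constant forcing terms. They are the *nonrotational* operators of Definition 1.
- Corollary 1 gives residual $O(1/n)$ for Mann's iteration when $T$ has a fixed point and $I-T$ is nonrotational.
- Theorem 2 gives norm convergence with residual $O((\log n/n)^{1+\delta})$ for Lipschitz nonrotational accretive operators with a zero.
- Theorems 3–5 verify the hypothesis in $L_p$. They cover sectorial derivatives, the problem of [1] when its mappings are of symmetric diffusion type, and convex energies whose resolvents are nonexpansive in $L_p$ and $L_\infty$.

To our knowledge, these results are new. The proof of Theorem 1 builds on Bruck's observation [14] that nearly isometric nonexpansive mappings are nearly affine. The method of Theorem 2 discretizes an equation of fractional order $1+\delta$, in the spirit of [15]. Its analysis adapts the approximation method of regularity theory [16].

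## 2. Preliminaries

Throughout, $X$ is $r$-uniformly convex and $q$-uniformly smooth, where $1<q\le2\le r<\infty$. Let $J_q$ be the derivative of $\|\cdot\|^q/q$. There are constants $c_r,C_q>0$ such that (see [17])

$$\Big\|\frac{x+y}2\Big\|^r+c_r\|x-y\|^r\le\frac{\|x\|^r+\|y\|^r}2,\qquad \|J_qx-J_qy\|\le C_q\|x-y\|^{q-1}.\tag{2}$$

For $L_p$ one may take $q=\min\{p,2\}$ and $r=\max\{p,2\}$. In estimates, $C$ and $c$ denote positive constants, which depend on $X$ only through (2). We give $X\times X$ the sum norm, and the complexification $X_{\mathbb C}$ the norm $\|w\|=\max_s\|\operatorname{Re}(e^{is}w)\|$.

Let $A$ be $m$-accretive, possibly set-valued. Write $R_\lambda=(I+\lambda A)^{-1}$ and $|Ax|=\inf\{\|a\|:a\in Ax\}$, with $\inf\emptyset=\infty$. Let $S(t)$ be the nonexpansive semigroup on $\overline{D(A)}$ generated by $-A$. A *trajectory* of $A$ is a curve $t\mapsto S(t-t_0)x$, $t\ge t_0$, or its restriction to an interval.

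**Lemma 1.** [18–20] *The following statements hold.*

*(i) The set $\overline{D(A)}$ is convex, and $x\mapsto|Ax|$ is lower semicontinuous.*

*(ii) Along a trajectory $y$, the quantity $|Ay(t)|$ is nonincreasing. It equals the Lipschitz constant of $y$ on every interval $[t,t']$ with $t'>t$. Where it is finite, it equals $\|y'(t)\|$ almost everywhere.*

*(iii) If $a\in Az$, then $\|y(s)-z\|^q-\|y(0)-z\|^q\le-q\int_0^s\langle a,J_q(y(t)-z)\rangle\,dt$.*

*(iv) $\|S(k\tau)x-R_\tau^kx\|\le2\tau\sqrt k\,|Ax|$. If $A=I-M$ with $M:X\to X$ nonexpansive, then $\|S(k)x-M^kx\|\le\sqrt k\,\|x-Mx\|$.*

*(v) If $A^{-1}0\ne\emptyset$, then $R_\lambda x\to Qx$ as $\lambda\to\infty$, where $Q$ is the sunny nonexpansive retraction onto $A^{-1}0$.*

**Definition 1.** Let $0<\nu\le1$. An operator $A$ is *$\nu$-nonrotational* if, for every ellipse $x(s)=a+\operatorname{Re}(e^{is}w)$, every $b\in X$ and every $\lambda>0$,

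$$\max_s\ \operatorname{dist}\big((x(s),\,b-x'(s)),\ \operatorname{gra}(\lambda A)\big)\ge\nu\|w\|.\tag{3}$$

For linear $A$, taking first Fourier coefficients shows that this amounts to Hille's condition $\|(i+\lambda A)w\|\ge c\|w\|$.

The constant $\nu$ is unchanged when $A$ is replaced by $x\mapsto\lambda A(kx)-b$ with $\lambda,k>0$. We use this scaling freely. The distance in (3) is $2\|w\|$-Lipschitz in $s$, so its mean over $[0,2\pi]$ is at least $\nu'\|w\|$, where $\nu'=\nu^2/(4\pi)$.

**Lemma 2.** *Let $(A_\iota)$ be a net of $\nu$-nonrotational operators on subspaces $X_\iota$ of $X$. Suppose that $\operatorname{dist}(x,X_\iota)\to0$ for all $x\in X$, and that $\operatorname{dist}(z,\operatorname{gra}A_\iota)\to0$ for all $z\in\operatorname{gra}A$. Then $A$ is $\nu$-nonrotational.*

**Proof.** Approximate $a,b,w$ by vectors from $X_\iota$ and its complexification. For each $s$, the upper limit of the resulting distances in (3) is at most the distance for $A$. These functions of $s$ are eventually equi-Lipschitz, so the same holds for their maxima. □

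For a continuous $v:[1,2]\to X$, divide $[1,2]$ into $N$ equal intervals $I$ and put

$$D_N(v)=\frac1N\sum_I\ \inf\Big\{\sup_I\|v-y\|:\ y\text{ is a trajectory of }A\text{ on }I\Big\}.$$

**Lemma 3.** *There is $C_0\ge1$ such that, for all positive integers $m,N$,*

$$D_{mN}\Big(\frac{v_1+v_2}2\Big)\le C_0\Big(\max_{i=1,2}D_N(v_i)+m^{-1/r}\|v_1-v_2\|_\infty\Big).$$

**Proof.** On one interval $I$, let $y_i$ be a trajectory within $\eta_i$ of $v_i$. Divide $I$ into $m$ equal parts, and let $d_0\ge\dots\ge d_m$ be the values of $\|y_1-y_2\|$ at the division points.

On the $j$th part, let $y$ be the trajectory that starts at the midpoint of $y_1$ and $y_2$. Then $\|y-y_i\|\le d_{j-1}/2$. Applying (2) to $y_1-y$ and $y-y_2$ gives

$$\Big\|y-\frac{y_1+y_2}2\Big\|\le C(d_{j-1}^r-d_j^r)^{1/r}.$$

The mean of the right side over $j$ is at most $Cd_0m^{-1/r}$, and $d_0\le\|v_1-v_2\|_\infty+\eta_1+\eta_2$. Add the error $(\eta_1+\eta_2)/2$, take infima, and average over $I$. □

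**Lemma 4.** *Let $v\in C^2([0,1];X)$ satisfy $\|v'\|\le1$ and $\|v''\|\le L$. If a trajectory $y$ satisfies $\|y-v\|_\infty\le\eta\le1$, then*

$$\operatorname{dist}\big((v(0),-v'(0)),\operatorname{gra}A\big)\le C(L)\,\eta^{(q-1)/(2q)}.$$

**Proof.** We may assume $\eta>0$. Put $z=R_1(v(0)-v'(0))$, $e=v(0)-z$ and $s=\sqrt\eta$. Then $e-v'(0)\in Az$, so the distance is at most $2\|e\|$. Convexity of $\|\cdot\|^q$ and Lemma 1(iii) give

$$\Big\langle\frac{y(s)-y(0)}s,J_q(y(0)-z)\Big\rangle\le\frac1s\int_0^s\langle v'(0)-e,J_q(y(t)-z)\rangle\,dt.$$

The difference quotient is within $Cs$ of $v'(0)$. By (2), each value of $J_q$ here is within $Cs^{q-1}$ of $J_qe$. Hence

$$\|e\|^q\le C\big(s\|e\|^{q-1}+(1+\|e\|)s^{q-1}\big),$$

which implies $\|e\|\le Cs^{(q-1)/q}$. □

We write $[x]_\beta$ for the $\beta$-Hölder seminorm. We need the Young–Loève inequality [21]: if $w$ is Lipschitz with values in $X$, $F$ takes values in $X^*$, $F(0)=0$ and $\beta+\beta'>1$, then

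$$\Big|\int_0^s\langle w',F\rangle\,dt\Big|\le C(\beta,\beta')[w]_\beta[F]_{\beta'}s^{\beta+\beta'}.\tag{4}$$

**Lemma 5.** *Let $1/q<\beta<1$, $0<\eta\le1$ and $L>0$, and let $h$ be a positive integer. Let $B:X\to X$ be Lipschitz and accretive. Let $x,w:[0,h]\to X$ be continuous and affine between consecutive integers, with*

$$x'(t)+w'(t)+Bx(\lfloor t\rfloor)=g(t)\quad\text{a.e.}$$

*Suppose that $[x]_\beta\le L$, $[w]_\beta\le\eta L$ and $h^{1-\beta}\|g\|_\infty\le\eta L$. Suppose also that*

$$h\operatorname{Lip}B\le\eta\qquad\text{or}\qquad\|x'\|_\infty\le\eta L.\tag{5}$$

*Then the solution of $y'+By=0$, $y(0)=x(0)$, satisfies $\|x-y\|_\infty\le C_*\eta^{1/q}Lh^\beta$, where $C_*$ depends only on $X$ and $\beta$.*

**Proof.** By scaling, assume $L=1$. Put $e=x-y$ and $E=\sup_{0<s\le h}\|e(s)\|/s^\beta<\infty$. Since $\|y(t+s)-y(t)\|\le\|y(s)-y(0)\|\le(1+E)s^\beta$, we have $[e]_\beta\le2+E$.

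Let $\bar x(t)=x(\lfloor t\rfloor)$ and $P=By-B\bar x$. Then

$$\frac1q\|e(s)\|^q=\int_0^s\langle-w'+g+P,J_qe\rangle\,dt.$$

We bound each of the three contributions from above by $C\eta(2+E)^{q-1}s^{\beta q}$. For $w'$ this follows from (2) and (4) with $\beta'=\beta(q-1)$. For $g$ it is immediate.

If $h\operatorname{Lip}B\le\eta$, accretivity gives $\langle P,J_qe\rangle\le\langle Bx-B\bar x,J_qe\rangle\le(\eta/h)\|e\|^{q-1}$, which suffices.

If $\|x'\|_\infty\le\eta$, then $\|B\bar x\|\le3\eta$ and $\|By\|\le\|Bx(0)\|\le3\eta$. Accretivity gives $\langle P,J_q(\bar x-y)\rangle\le0$. Therefore

$$\langle P,J_qe\rangle\le C\eta\|x-\bar x\|^{q-1}\le C\eta\min\{t,1\}^{q-1}.$$

The integral is at most $C\eta\min\{s^q,s\}\le C\eta s^{\beta q}$.

Thus $E^q\le C\eta(2+E)^{q-1}$, and so $E\le C_*\eta^{1/q}$. □

## 3. Convergence Results

**Theorem 1.** *Let $X$ satisfy (2), and let $A$ be $m$-accretive. The following are equivalent.*

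*(a) $A$ is $\nu$-nonrotational for some $\nu$.*

*(b) There is $K$ such that, for every $b\in X$, every trajectory $u$ of $A-b$ on $[0,\infty)$ and every $t>0$, one has $u(t)\in D(A)$ and*

$$|(A-b)u(t)|\le\frac Kt\operatorname{diam}u([0,t]).\tag{6}$$

*Each of $K$ and $\nu$ can be chosen in terms of the other and of the constants in (2).*

**Proof.** Steps 1–4 assume (a). By scaling we may take $b=0$.

For later use we allow approximate trajectories. Given $0\le\tau<1$, call $u:\mathbb R\to X$ a *$\tau$-curve* if it is 1-Lipschitz and, on every compact interval $I\subset[0,\infty)$ of length $|I|\ge\tau$, it lies within $4\sqrt{\tau|I|}$ of a 1-Lipschitz trajectory. Fix such a curve.

For $h>0$, write $\kappa_h(t)=h^{-1}\kappa(t/h)$ and

$$\vartheta=\max\{h,\tau/h\},\qquad\epsilon(h)=\exp\big(-c\sqrt{\log(1/\vartheta)}\big).$$

We only consider $h$ for which $\vartheta$ is sufficiently small.

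**Step 1.** We show that averages of $u$ nearly solve the equation. Let $\kappa$ be a $C^1$ probability density with $\int\sigma^2\kappa+\int|\kappa'|\le L$, and let $v=\kappa_h*u$. We claim that

$$\int_1^2\operatorname{dist}\big((v,-hv'),\operatorname{gra}(hA)\big)\,dt\le C(L)\,h\,\epsilon(h).\tag{7}$$

Let $\ell$ be a large integer depending only on $X$, and let $d\ge1$ be the largest integer with $2^{\ell d^2}\le\vartheta^{-1/4}$. Put $m=2^{\ell d}$ and $N=\lceil\vartheta^{1/2}/h\rceil$.

Project the measure $\kappa\,d\sigma$ onto $[-2^{d/2},2^{d/2}]$ and replace it by $2^d$ quantiles $\sigma_i$ of equal mass. This moves mass by a mean distance of at most $C2^{-d/2}$. Hence $v$ is uniformly within $Ch2^{-d/2}$ of

$$\tilde v=2^{-d}\sum_iu(\cdot-h\sigma_i).$$

Since $h|\sigma_i|\le1$, each translate has $D_N\le4\sqrt{\tau/N}\le4h\vartheta^{1/4}$. Any two averages of these translates differ by at most $2h2^{d/2}$. The curve $\tilde v$ is obtained by $d$ rounds of taking midpoints, so Lemma 3 gives

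$$D_{m^dN}(\tilde v)\le C_0^d\big(4h\vartheta^{1/4}+2dh2^{d/2}m^{-1/r}\big)\le h2^{-d/2},$$

provided $\ell$ is large. Thus $D_{m^dN}(v)\le Ch2^{-d/2}$.

The intervals of this last partition have length at least $h\vartheta^{-1/4}/2$. Hence, outside a set of $t$ of measure at most $2\vartheta^{1/4}$, the interval $[t,t+h]$ lies in one of them. For such $t$, let $h\eta(t)$ be the uniform distance from $v$ to the trajectories on that partition interval.

When $\eta(t)<1$, apply Lemma 4 to $s\mapsto v(t+hs)/h$ and the operator $A(h\,\cdot)$. This is allowed because $\|v'\|\le1$ and $\|v''\|\le L/h$. It bounds the integrand in (7) by $Ch\,\eta(t)^{(q-1)/(2q)}$.

For every $t$ the integrand is at most $Ch$, since $v(t)$ is within $Ch$ of a point $y$ with $|Ay|\le1$. Jensen's inequality and $d\ge c\sqrt{\log(1/\vartheta)}$ now prove (7).

**Step 2.** We show that $u'$ is small near the frequency $1/h$. Take a smooth compactly supported $\psi$ equal to 1 on $[-1,1]$, and define $\chi$ by

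$$\hat\chi(\xi)=i(\xi-1)\psi((\xi-1)/\varrho).$$

Then $\|\chi\|_1=C\varrho$. Fix $\varrho<1/2$ so small that $\|\chi\|_1\le\nu'/2$.

Let $\varphi$ be a Schwartz function with $\hat\varphi\ge0$ supported in $[1-\varrho,1+\varrho]$ and $\int\hat\varphi(\xi)\,d\xi/\xi=1$. Then $\int\varphi=0$ and $\varphi'-i\varphi=\chi*\varphi$. Hence $Z=\varphi_h*u$ satisfies

$$\|Z\|_\infty\le Ch,\qquad hZ'=iZ+\chi_h*Z.$$

Translating $[1,2]$ by $h\sigma$ increases the integral of $\|Z\|$ by at most $Ch^2|\sigma|$. Therefore

$$\int_1^2\|\chi_h*Z\|\le\frac{\nu'}2\int_1^2\|Z\|+Ch^2.\tag{8}$$

Let $\kappa(\sigma)=\frac2\pi(1+\sigma^2)^{-2}$ and $v=\kappa_h*u$. Choose $a>0$ with $a|\varphi|\le\kappa$. The functions $\kappa+a\operatorname{Re}(e^{is}\varphi)$ are probability densities to which Step 1 applies, uniformly in $s$. The corresponding averages are $v_s=v+a\operatorname{Re}(e^{is}Z)$, and

$$-hv_s'=-hv'-\partial_sv_s-a\operatorname{Re}(e^{is}\chi_h*Z).$$

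For fixed $t$, the curve $s\mapsto v_s(t)$ is an ellipse. The mean form of (3) gives

$$\nu'a\|Z\|\le\frac1{2\pi}\int_0^{2\pi}\operatorname{dist}\big((v_s,-hv_s'),\operatorname{gra}(hA)\big)\,ds+a\|\chi_h*Z\|.$$

Integrate in $t$ and use (7) and (8). We obtain $\int_1^2\|Z\|\le Ch\epsilon(h)$, and consequently

$$\int_1^2\|\varphi_h*u'\|=\int_1^2\|Z'\|\le C\epsilon(h).\tag{9}$$

**Step 3.** We sum over frequencies. Define a real Schwartz function $\Phi$ by $\hat\Phi(\xi)=\int_{|\xi|}^\infty\hat\varphi(s)\,ds/s$. Then $\int\Phi=1$ and $-h\,\partial_h\Phi_h=2\operatorname{Re}\varphi_h$. If $h_0$ is small and $\tau\le h_0^2$, (9) gives

$$\int_1^2\|\Phi_{\tau/h_0}*u'-\Phi_{h_0}*u'\|\le C\int_0^{h_0}e^{-c\sqrt{\log(1/h)}}\,\frac{dh}h.$$

For $\tau=0$, $\Phi_0*u'$ means $u'$. The integral on the right converges, so it tends to zero with $h_0$.

On $[1,2]$, integration by parts gives $\|\Phi_{h_0}*u'\|\le Ch_0^{-1}\operatorname{diam}u([0,3])+Ch_0$. We may therefore fix $h_0$, depending only on $X$ and $\nu$, so that

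$$\int_1^2\|\Phi_{\tau/h_0}*u'\|\le\frac18+C\operatorname{diam}u([0,3])\qquad(0\le\tau\le h_0^2).\tag{10}$$

**Step 4.** We prove (b). A trajectory with $|Au(0)|\le1$, extended by $u(0)$ to negative times, is a 0-curve. By (10) and Lemma 1(ii), $|Au(3)|\le\frac14+C\operatorname{diam}u([0,3])$.

By scaling, every trajectory starting in $D(A)$ satisfies

$$|Au(t)|\le\frac14|Au(t/2)|+\frac Ct\operatorname{diam}u([t/2,t]).$$

The finite number $F=\sup_{s\le t}s|Au(s)|$ therefore satisfies $F\le F/2+C\operatorname{diam}u([0,t])$. This proves (6) for initial values in $D(A)$. Lower semicontinuity extends it to $\overline{D(A)}$.

**Step 5.** We prove that (b) implies (a). Suppose the left side of (3) is less than $\eta\|w\|$, with $\eta\le1$. By scaling, assume $\lambda=1$, $b=0$ and $\|w\|=1$.

Put $\tau=\sqrt\eta$ and choose $(z_k,a_k)\in\operatorname{gra}A$ within $\eta$ of $(x(k\tau),-x'(k\tau))$. Since $\|x''\|\le1$, we have $\|z_k+\tau a_k-z_{k-1}\|\le3\eta$. Thus $\|R_\tau^kz_0-z_k\|\le3k\eta$.

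Fix $L>4\pi K$. By Lemma 1(iv), the trajectory $u=S(\cdot)z_0$ stays within $1/4$ of $x$ on $[0,L+2\pi]$ once $\eta$ is small in terms of $L$. By (6), its speed after time $L$ is at most $3K/L$.

On $[L,L+2\pi]$ the ellipse passes through two points at distance 2. Hence $3/2\le6\pi K/L$, a contradiction. So (3) holds with $\nu$ depending only on $K$. □

**Corollary 1.** *Let $X$ satisfy (2), let $T:X\to X$ be nonexpansive, and suppose that $I-T$ is $\nu$-nonrotational. Let $0<t<1$ and $x_{n+1}=(1-t)x_n+tTx_n$. Then, for every $z\in\operatorname{Fix}T$,*

$$\|x_n-Tx_n\|\le\frac Cn\|x_0-z\|\qquad(n\ge1),$$

*where $C$ depends only on $X$, $\nu$ and $t$.*

**Proof.** Put $M=(1-t)I+tT$ and $d_k=x_{k+1}-x_k$. By (2) and convexity,

$$\|d_{k+1}-d_k\|^r\le C(\|d_k\|^r-\|d_{k+1}\|^r).\tag{11}$$

Let $\tau=1/m$ with $m\ge2$, and scale so that $\|d_0\|=\tau$; the case $d_0=0$ is trivial. Let $u$ be the affine interpolation of $u(k\tau)=x_k$, constant for negative times. On any interval, compare $u$ with the trajectory of $(I-M)/\tau$ starting at the preceding node. Lemma 1(iv) shows that $u$ is a $\tau$-curve for this operator.

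By (11) and Hölder's inequality, the variation of $u'$ on $(0,3)$ is at most $C\tau^{1/r-1}$. Hence

$$\int_1^2\|u'-\Phi_{\tau/h_0}*u'\|\le C\tau^{1/r}/h_0\le\frac18$$

when $m\ge m_0$, for a suitable $m_0\ge h_0^{-2}$. Use (10), undo the scaling, and start at an arbitrary index $k$. Since the orbit has diameter at most $2\|x_0-z\|$,

$$\|d_{k+3m}\|\le\frac14\|d_k\|+\frac Cm\|x_0-z\|.$$

For $n\ge6m_0$, take $m=\lfloor n/6\rfloor$ and $k=n-3m\ge n/2$. Then $n\|d_n\|\le\frac12k\|d_k\|+C\|x_0-z\|$. For smaller $n$, use $\|d_n\|\le2\|x_0-z\|$. Induction completes the proof. □

We now turn smoothing into acceleration. The next theorem applies to $A=I-T$ when $T$ is nonexpansive and $I-T$ is nonrotational. Other Lipschitz constants are covered by scaling.

**Theorem 2.** *Let $X$ satisfy (2). Let $A:X\to X$ be accretive, 2-Lipschitz and $\nu$-nonrotational, with $A^{-1}0\neq\emptyset$. There are $\delta,\gamma\in(0,1)$ and an integer $N_0$, depending only on $X$ and $\nu$, with the following property.*

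*Let $f:X\to X$ be a contraction with constant $\rho<1$, let $v_0\in X$, and put $a_i=i^{-\delta}-(i+1)^{-\delta}$. Given $v_j$, set $N=2^jN_0$, $\varepsilon=2\gamma^{-1}N^{-1-\delta}$ and $u=f(v_j)$, and compute*

$$\begin{cases}x_k=u, & k\le0,\\[2pt] x_{k+1}=x_k+\displaystyle\sum_{i=1}^{N-1}a_i(x_{k+1-i}-x_{k-i})-\gamma\big(Ax_k+\varepsilon(x_k-u)\big), & k\ge0,\\[2pt] v_{j+1}=x_{\lceil12N\log_2N\rceil}.\end{cases}\tag{12}$$

*Then $v_j$ converges in norm to the unique point $x^*=Qf(x^*)\in A^{-1}0$. If $n_j$ evaluations of $A$ have been used to obtain $v_j$, then*

$$\|Av_j\|\le C\big(\|v_0-x^*\|+\|f(x^*)-x^*\|\big)\Big(\frac{\log n_j}{n_j}\Big)^{1+\delta}\qquad(j\ge1),\tag{13}$$

*where $C$ depends only on $X$, $\nu$ and $\rho$.*

**Proof.** Fix $1/q<\beta<\alpha<1$. Let $K$ come from Theorem 1 and $C_*$ from Lemma 5. Choose constants in the following order:

- an integer $m\ge2$ with $4Km^{\alpha-1}\le1/4$;
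- $\eta_1\in(0,1]$ with $C_*\eta_1^{1/q}\le m^{-\alpha}/8$;
- $c_1=\eta_1/(4m)$ and $c_2=c_1^\alpha/2$;
- $\eta_2\in(0,\eta_1]$ with $C_*\eta_2^{1/q}\le c_2/4$;
- $h_1=\eta_2^{-1/(\alpha-\beta)}$, $\gamma=\eta_2/(3h_1^2)$ and an integer $N_0\ge2/\gamma$.

The number $\delta\le(\alpha-\beta)/2$ is fixed in Step 1.

Consider one stage of (12), continued for all $k$. Put $\tilde Ax=Ax+\varepsilon(x-u)$. This operator is 3-Lipschitz, and its zero is $\bar x=R_{1/\varepsilon}u$. Define

$$V_n=\max\Big\{\frac{\|x_n-\bar x\|}{c_2N^\alpha},\ \max_{1\le\ell\le c_1N}\frac{\|x_n-x_{n-\ell}\|}{\ell^\alpha}\Big\},$$

where an empty maximum is zero. We claim that, for $n\ge1$,

$$V_n\le\frac12\max\Big\{\max_{n-2N\le k\le n}V_k,\ \ 2\eta_2^{-1}N^2\|Au\|\,\mathbf 1_{n<N}\Big\}.\tag{14}$$

By scaling, we may suppose that the outer maximum in (14) equals 1. Then

$$\|x_k-x_l\|\le|k-l|^\alpha\qquad(n-2N\le k,l\le n).\tag{15}$$

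For $|k-l|>c_1N$, this follows from $2c_2N^\alpha=(c_1N)^\alpha$.

We interpolate all sequences affinely. This preserves Hölder constants, by Jensen's inequality and the formula $x(t)=\int_0^1x_{\lfloor t+s\rfloor}\,ds$.

**Step 1.** We show that, at every scale, (12) is a small perturbation of a first-order equation. Fix an integer $1\le h\le N$. Since $1-\sum_{i<h}a_i=h^{-\delta}$, the sequence

$$w_k=h^\delta\sum_{1\le i<h}a_i(x_k-x_{k-i})-h^\delta\sum_{h\le i<N}a_ix_{k-i}$$

satisfies $x_k+w_k=h^\delta\big(x_k-\sum_{i<N}a_ix_{k-i}\big)$. Thus (12) becomes

$$x'(t)+w'(t)+\gamma h^\delta\tilde Ax(\lfloor t\rfloor)=g_0(t),\qquad g_0=\gamma h^\delta Au\,\mathbf 1_{t<0}.\tag{16}$$

We estimate $w$ on $[n-h,n]$. The weights $a_i$ decrease, and $a_i\le\delta i^{-1-\delta}$. By (15), over a lag $\ell$ the first term of $w$ changes by at most

$$2\delta h^\delta\sum_{i<h}i^{-1-\delta}\min\{i,\ell\}^\alpha\le2\delta h^\delta\ell^\beta\sum_{i<h}i^{\alpha-\beta-\delta-1}\le C\delta h^{\alpha-\beta}\ell^\beta.$$

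A sum of $l$ consecutive increments of $x$ has norm at most $l^\alpha$. Summation by parts therefore bounds each one-step increment of the second term by

$$h^\delta\sum_{l\ge0}a_{h+l}\big((l+1)^\alpha-l^\alpha\big)\le\delta\sum_{l\ge0}\frac{(l+1)^{\alpha-1}}{h+l}\le C\delta h^{\alpha-1}.$$

Hence $[w]_\beta\le C\delta h^{\alpha-\beta}$, with $C$ depending only on $\alpha$ and $\beta$. Fix $\delta$ so that $C\delta\le\eta_2$.

With $L=h^{\alpha-\beta}$, we now have, on $[n-h,n]$,

$$[x]_\beta\le L,\qquad[w]_\beta\le\eta_2L,\qquad h^{1-\beta}\|g_0\|_\infty\le\eta_2L/2.$$

The last bound follows from the normalization when $n<N$. When $n\ge N$, $g_0$ vanishes on the interval.

Condition (5) holds with $\eta=\eta_2$ for every $B$ with $\operatorname{Lip}B\le3\gamma h^\delta$. Indeed, if $h\le h_1$, then $h\operatorname{Lip}B\le\eta_2$. If $h>h_1$, then $\|x'\|_\infty\le1\le\eta_2L$.

**Step 2.** We improve the bound on increments. Let $1\le\ell\le c_1N$ and $h=m\ell\le\eta_1N/4$. Rewrite (16) in the form of Lemma 5, with

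$$B=\gamma h^\delta\big(A+\varepsilon(x_{n-h}-u)\big),\qquad g=g_0-\gamma h^\delta\varepsilon\big(x(\lfloor t\rfloor)-x_{n-h}\big).$$

By (15),

$$h^{1-\beta}\|g\|_\infty\le\big(\eta_2/2+2(h/N)^{1+\delta}\big)L\le\eta_1L.$$

Lemma 5 gives a trajectory $y$ of $B$ on $[n-h,n]$ with $\|x-y\|_\infty\le C_*\eta_1^{1/q}h^\alpha\le\ell^\alpha/8$. Its diameter is at most $2h^\alpha$.

The operator $B$ is a positive multiple of a translate of $A$. By (6), $\|y'\|\le4Kh^{\alpha-1}$ on the second half of the interval. Therefore

$$\|x_n-x_{n-\ell}\|\le\ell^\alpha/4+4Km^{\alpha-1}\ell^\alpha\le\ell^\alpha/2.$$

**Step 3.** We improve the bound on the distance to $\bar x$. Apply Lemma 5 with $h=N$, $B=\gamma N^\delta\tilde A$, $g=g_0$ and $\eta=\eta_2$. The operator $B-(2/N)I$ is accretive, so the flow of $B$ contracts distances by $e^{-2}$ in time $N$. Hence

$$\|x_n-\bar x\|\le e^{-2}c_2N^\alpha+C_*\eta_2^{1/q}N^\alpha\le c_2N^\alpha/2.$$

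Together with Step 2, this proves (14).

**Step 4.** We prove geometric convergence within one stage. The index $k=n$ can be omitted from (14), because $V_n\le V_n/2$ forces $V_n=0$. For $k\le0$, the bound $\|u-\bar x\|\le\|Au\|/\varepsilon$ gives $V_k\le CN^2\|Au\|$.

By induction, a bound of this form holds for all $k$. From time $N$ onward it is halved every $2N$ steps. Thus

$$\|x_k-\bar x\|\le CN^3\,2^{-k/(2N)}\|Au\|.$$

Since $\|Au\|\le2\|u-x^*\|$, we obtain

$$\|v_{j+1}-R_{1/\varepsilon}f(v_j)\|\le CN^{-3}\|f(v_j)-x^*\|.\tag{17}$$

**Step 5.** We conclude. Put $e_j=\|v_j-x^*\|$ and $R=e_0+\|f(x^*)-x^*\|$. By (17),

$$e_{j+1}\le(\rho+C8^{-j})e_j+C8^{-j}R+\|R_{1/\varepsilon}f(x^*)-x^*\|.$$

The last term is at most $R$, and it tends to zero by Lemma 1(v). Hence $e_j\le CR$ and $e_j\to0$.

Finally, $\|A\bar x\|=\varepsilon\|u-\bar x\|\le2\varepsilon\|u-x^*\|$. With (17), this gives $\|Av_{j+1}\|\le CRN^{-1-\delta}$. The number $n_{j+1}$ is comparable to $N\log N$, and (13) follows. □

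## 4. Subresults

In this section $X=L_p$ over a $\sigma$-finite measure space, with $1<p<\infty$. For $0\le\omega<\pi/2$, put $\Sigma_\omega=\{z\in\mathbb C:|\arg z|\le\omega\}\cup\{0\}$. For complex functions we write $\langle v,J_pw\rangle=\int v\,|w|^{p-2}\bar w$.

### 4.1. Operators with Sectorial Derivative

**Theorem 3.** *Let $A:L_p\to L_p$ be Lipschitz and Gâteaux differentiable, with $x\mapsto A'(x)v$ continuous for each $v$. Suppose that $\langle A'(x)w,J_pw\rangle\in\Sigma_\omega$ for all real $x$ and complex $w$. Then $A$ is $m$-accretive and $\nu$-nonrotational, with $\nu$ depending only on $p$ and $\omega$.*

**Proof.** Integration along segments shows that $A$ is accretive. Being Lipschitz, it is $m$-accretive.

We first show that $B=I-R_\lambda$ satisfies a sector condition independent of $\lambda$. Put $H=(I+\lambda A'(R_\lambda x))^{-1}$. Then $(I+\lambda A)(R_\lambda x+tHv)=x+tv+o(t)$. Since $R_\lambda$ is nonexpansive, $R_\lambda'(x)=H$. This derivative is strongly continuous in $x$. With $v=Hw$,

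$$\langle B'(x)w,J_pw\rangle=\lambda\langle A'(R_\lambda x)v,J_pv\rangle+\langle w-v,J_pw-J_pv\rangle.$$

The last term lies in a sector of half-angle less than $\pi/2$ depending only on $p$ (compare [22]). Indeed, the real Jacobian of $z\mapsto|z|^{p-2}z$ is positive definite and symmetric, with condition number $\max\{p-1,1/(p-1)\}$. Its averages along segments obey the same bound. Thus $\langle B'(x)w,J_pw\rangle\in\Sigma_{\omega'}$ for some $\omega'=\omega'(p,\omega)<\pi/2$.

Now suppose that the left side of (3) is less than $\eta$. Put $t=\tan(\pi/4-\omega'/2)$, $B=I-R_{t\lambda}$ and $w_1=(1-it)w$. For $z\in\mathbb C$, let

$$F(z)=B\big(a+tb+\operatorname{Re}(zw_1)\big).$$

The mapping $B$ is 2-Lipschitz, and $B(y+t\lambda Ay)=t\lambda Ay$. Hence $\|F(e^{is})-t(b-x'(s))\|_p\le3\eta$. The first harmonic

$$\hat F=\frac1\pi\int_0^{2\pi}e^{-is}F(e^{is})\,ds$$

is therefore within $6\eta$ of $\zeta w_1$, where $\zeta=-it/(1-it)\notin\Sigma_{\omega'}$.

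By Green's formula, $\hat F$ is the mean of $B'(a+tb+\operatorname{Re}(zw_1))w_1$ over the unit disc. So $\langle\hat F,J_pw_1\rangle\in\Sigma_{\omega'}$. It follows that $6\eta\ge\operatorname{dist}(\zeta,\Sigma_{\omega'})\|w_1\|_p$. Since $\|w_1\|_p\ge\|w\|$, this proves (3). □

### 4.2. Symmetrical Variational Systems

Let $\mathcal S$ be the space of real integrable simple functions.

**Definition 2.** A continuous mapping $T:L_p\to L_p$ is a *symmetric diffusion mapping with margin* $\theta\in(0,1]$ if the following hold for all $u,v\in\mathcal S$:

(i) $\|Tu-Tv\|_\infty\le\|u-v\|_\infty$;

(ii) $\frac d{dt}\Psi(u+tv)=\int T(u+tv)\,v$, for some fixed function $\Psi:\mathcal S\to\mathbb R$;

(iii) $\int(Tu-Tv)(u-v)\ge(\theta-1)\|u-v\|_2^2$.

Conditional expectations and truncations onto order intervals have margin 1. Both are sunny nonexpansive retractions.

Another example, with margin $1/2$, is $I-\mu A$ for $0<\mu\le1/2$ and

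$$Au(s)=\int k(s,t)\,\phi(u(s)-u(t))\,dt+\psi(u(s))-g(s).$$

Here $k\ge0$ is symmetric, $\int k(s,t)\,dt\le1$ and $g\in L_p$. The functions $\phi,\psi$ are nondecreasing and 1-Lipschitz, with $\phi$ odd and $\psi(0)=0$.

Given mappings $S_k$ and numbers $0<\zeta_k\le\zeta<1$, put

$$U_{n,n+1}=I,\qquad U_{n,k}=(1-\zeta_k)I+\zeta_kS_kU_{n,k+1},\qquad W_n=U_{n,0}.$$

If the $S_k$ are nonexpansive and have a common fixed point, then $W_n$ converges pointwise to a nonexpansive $W$ with $\operatorname{Fix}W=\bigcap_k\operatorname{Fix}S_k$ [23].

**Theorem 4.** *Fix $\theta\in(0,1]$.*

*(i) If $T$ is a composition of $m$ symmetric diffusion mappings with margin $\theta$, then $T$ is nonexpansive and $I-T$ is $\nu$-nonrotational, with $\nu=\nu(p,m,\theta)$. This applies to $G$ when $\Pi_C$, $I-\mu_1A_1$ and $I-\mu_2A_2$ are such mappings.*

*(ii) Let $B$ be $m$-accretive and $\lambda>0$. Suppose that $\Pi_C$, $I-\mu_1A_1$, $I-\mu_2A_2$, $(I+\lambda B)^{-1}$, $I-\lambda A$ and all $S_k$ are symmetric diffusion mappings with margin $\theta$, and that*

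$$\Omega=\operatorname{Fix}G\cap(A+B)^{-1}0\cap\bigcap_k\operatorname{Fix}S_k\ne\emptyset.$$

*Then $T=\frac13\big(G+(I+\lambda B)^{-1}(I-\lambda A)+W\big)$ is nonexpansive, $\operatorname{Fix}T=\Omega$, and $I-T$ is $\nu$-nonrotational, with $\nu=\nu(p,\theta,\zeta)$.*

*In both cases, if $\operatorname{Fix}T\neq\emptyset$, method (12) applied to $I-T$ converges in norm to a fixed point of $T$, with the residual bound (13).*

**Proof.** **Step 1.** We reduce to matrices. Let $Y\subset\mathcal S$ be spanned by the indicators of finitely many disjoint sets of positive finite measure, and let $P_Y$ be the averaging projection onto $Y$. For a symmetric diffusion mapping $T_0$, mollify $P_YT_0$ on $Y$.

By Definition 2, every Jacobian of the resulting smooth mapping is self-adjoint in $L_2$, contractive in $L_\infty$, and has spectrum in $[\theta-1,1]$. By duality and interpolation, it is contractive in every $L_s$, $1\le s\le\infty$.

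As $Y$ increases and the mollification radius tends to zero, these mappings converge pointwise to $T_0$ on $\mathcal S$. Thus $T_0$ is nonexpansive in $L_p$. Finite compositions and convex combinations of the approximations converge as well.

By Lemma 2, it suffices to treat these smooth approximations of $T$, with $W_n$ in place of $W$, and to obtain a constant independent of the approximation and of $n$. Let $M$ be a Jacobian of such an approximation. It is contractive in $L_1$ and $L_\infty$. In Steps 2 and 3, norms and inner products are those of complex $L_2$.

**Step 2.** We treat products, following an idea used for projections in [24]. Let $M_1,\dots,M_m$ be self-adjoint with spectra in $[\theta-1,1]$. Put $w_i=M_iw_{i-1}$ and $d_i=w_{i-1}-w_i$. Then $\langle d_i,w_{i-1}\rangle$ is real, and

$$\|w_{i-1}\|^2-\|w_i\|^2\ge\frac\theta2\|d_i\|^2.$$

Consequently,

$$|\operatorname{Im}\langle w_0-w_m,w_0\rangle|\le\sum_{j<i}\|d_i\|\|d_j\|\le\frac m\theta\big(\|w_0\|^2-\|w_m\|^2\big)\le\frac{2m}\theta\operatorname{Re}\langle w_0-w_m,w_0\rangle.$$

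**Step 3.** We treat $W_n$. Choose $\Lambda>0$ with $\Lambda^2\theta(1-\zeta)\ge2$. Fix $w$ and put

$$\mathcal L(e)=\Lambda\operatorname{Re}\langle e,w\rangle-|\operatorname{Im}\langle e,w\rangle|.$$

We prove by downward induction on $k$ that

$$\mathcal L(e)\ge\frac\Lambda{2\zeta}\|e\|^2,\qquad e=w-Uw,\tag{18}$$

for each Jacobian $U$ of the approximation of $U_{n,k}$. This is clear for $U=I$.

Suppose (18) holds for $U$. Let $H$ be self-adjoint with spectrum in $[\theta-1,1]$, and put $d=(I-H)Uw$. Then

$$\langle d,Uw\rangle\ge\Big(\frac12+\frac\theta4\Big)\|d\|^2,\qquad\langle e+d,w\rangle=\langle e,w\rangle+\langle d,Uw\rangle+\langle d,e\rangle.$$

Hence

$$\mathcal L(e+d)\ge\frac\Lambda2\|e+d\|^2+\frac{\Lambda(1-\zeta)}2\|e\|^2+\frac{\Lambda\theta}4\|d\|^2-\|e\|\|d\|\ge\frac\Lambda2\|e+d\|^2.$$

For the matrix $(1-\zeta_k)I+\zeta_kHU$, the vector in (18) is $\zeta_k(e+d)$. Since $\zeta_k\le\zeta$, the induction is complete.

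**Step 4.** We pass to $L_p$ by Stein's interpolation argument [11]. By Steps 2 and 3, the $L_2$ numerical range of $I-M$ lies in a fixed sector $\Sigma_\omega$. Put $\phi_0=\pi/2-\omega$. For $t>0$, the analytic family

$$z\mapsto\exp\big(-te^{\pm i\phi_0z}(I-M)\big),\qquad0\le\operatorname{Re}z\le1,$$

is contractive in $L_2$. On the line $\operatorname{Re}z=0$ it is also contractive in $L_1$ and $L_\infty$. It is therefore contractive in $L_p$ at $z_p=1-|1-2/p|>0$.

Differentiating at $t=0$ gives $\langle(I-M)w,J_pw\rangle\in\Sigma_{\pi/2-\phi_0z_p}$. Theorem 3, applied in $Y$, supplies the required $\nu$.

Finally, in a strictly convex space, a convex combination with positive weights of nonexpansive mappings with a common fixed point fixes exactly their common fixed points. This gives $\operatorname{Fix}T=\Omega$ in (ii). The last assertion follows from Theorem 2. □

The gradient condition in Definition 2 cannot be dropped. On $\ell_p(\mathbb Z)$, the average of the identity and the shift satisfies the other two conditions. Its spectrum shows that the worst-case residual of Mann's iteration is at least of order $n^{-1/2}$, so the conclusion of Corollary 1 fails.

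### 4.3. Gradient Flows of Convex Energies

Let $E:L_2\to[0,\infty]$ be convex and lower semicontinuous, with $E(0)=0$. Suppose that $R_\lambda=(I+\lambda\partial E)^{-1}$ satisfies

$$\|R_\lambda u-R_\lambda v\|_s\le\|u-v\|_s\qquad(u,v\in L_2,\ \lambda>0,\ s\in\{p,\infty\}).\tag{19}$$

This holds for every $p$ when $\partial E$ is completely accretive [25].

Let $A_p$ be the closure of $\partial E\cap(L_p\times L_p)$ in $L_p\times L_p$. By (19) and $R_\lambda0=0$, the operator $A_p$ is $m$-accretive. Its resolvents are the continuous extensions of $R_\lambda$ from $L_2\cap L_p$.

**Theorem 5.** *Under these assumptions, every trajectory $u$ of $A_p$ on $[0,\infty)$ satisfies $u(t)\in D(A_p)$ for $t>0$, and*

$$|A_pu(t)|\le\frac{C_p}t\|u(0)\|_p,$$

*where $C_p$ depends only on $p$. In particular, $\|u'(t)\|_p\le C_p\|u(0)\|_p/t$ for almost every $t>0$.*

**Proof.** A proximal mapping is the gradient of a convex function. Thus the extension of $R_\lambda$ is a symmetric diffusion mapping with margin 1. By Theorem 4(i), $(I-R_\lambda)/\lambda$ is nonrotational with a constant depending only on $p$.

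Each $(x,a)\in\operatorname{gra}A_p$ is the limit, as $\lambda\to0$, of the points $(x+\lambda a,a)$ in the graphs of these operators. By Lemma 2, $A_p$ is nonrotational with the same constant. Apply Theorem 1, noting that $\|u(t)\|_p\le\|u(0)\|_p$ because $0\in A_p0$. □

## 5. Conclusions

In spaces with moduli of convexity and smoothness of power type, approximate rotation is the only obstruction to uniform smoothing. For Lipschitz accretive operators with a zero, its absence also permits a norm convergent method whose residual beats the Halpern rate by a power of $n$. In $L_p$, this covers system (1) and the constraints of [1] for symmetric diffusion data, and it yields a smoothing estimate that needs neither linearity nor homogeneity.

The method requires an operator defined on the whole space and a lower bound for $\nu$, and it stores $N$ earlier iterates. We have not determined the best exponent $\delta$. Uniform convexity enters Theorem 2 only through (6), so that theorem holds in every $q$-uniformly smooth space if (6) is assumed directly. We do not know whether Theorem 1 holds without moduli of power type.

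## References

1. Ceng, L.C.; Yuan, Q. On a general extragradient implicit method and its applications to optimization. *Symmetry* **2020**, *12*.
2. Cominetti, R.; Soto, J.A.; Vaisman, J. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* **2014**, *199*, 757–772.
3. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
4. Contreras, J.P.; Cominetti, R. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. *Math. Program.* **2023**, *199*, 343–374.
5. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of ICML*, 2022.
6. Nesterov, Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* **1983**, *27*, 372–376.
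7. Azizian, W.; Scieur, D.; Mitliagkas, I.; Lacoste-Julien, S.; Gidel, G. Accelerating smooth games by manipulating spectral shapes. In *Proceedings of AISTATS*, 2020; arXiv:2001.00602.
8. Lee, J.; Ryu, E.K.; Yun, C. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.
9. Pazy, A. *Semigroups of Linear Operators and Applications to Partial Differential Equations*; Springer, 1983.
10. Nagy, B.; Zemánek, J. A resolvent condition implying power boundedness. *Studia Math.* **1999**, *134*, 143–151.
11. Stein, E.M. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*; Princeton University Press, 1970.
12. Brezis, H. Propriétés régularisantes de certains semi-groupes non linéaires. *Israel J. Math.* **1971**, *9*, 513–534.
13. Bénilan, P.; Crandall, M.G. Regularizing effects of homogeneous evolution equations. In *Contributions to Analysis and Geometry*; Johns Hopkins University Press, 1981; pp. 23–39.
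14. Bruck, R.E. On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. *Israel J. Math.* **1981**, *38*, 304–314.
15. Lubich, C. Discretized fractional calculus. *SIAM J. Math. Anal.* **1986**, *17*, 704–719.
16. Caffarelli, L.; Silvestre, L. Regularity results for nonlocal equations by approximation. *Arch. Ration. Mech. Anal.* **2011**, *200*, 59–88.
17. Xu, H.K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **1991**, *16*, 1127–1138.
18. Barbu, V. *Nonlinear Differential Equations of Monotone Types in Banach Spaces*; Springer, 2010.
19. Miyadera, I. *Nonlinear Semigroups*; American Mathematical Society, 1992.
20. Reich, S. Strong convergence theorems for resolvents of accretive operators in Banach spaces. *J. Math. Anal. Appl.* **1980**, *75*, 287–292.
21. Friz, P.K.; Hairer, M. *A Course on Rough Paths*, 2nd ed.; Springer, 2020; Chapter 4.
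22. Liskevich, V.A.; Perelmuter, M.A. Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.* **1995**, *123*, 1097–1104.
23. Shimoji, K.; Takahashi, W. Strong convergence to common fixed points of infinite nonexpansive mappings and applications. *Taiwanese J. Math.* **2001**, *5*, 387–404.
24. Delyon, B.; Delyon, F. Generalization of von Neumann's spectral sets and integral representation of operators. *Bull. Soc. Math. France* **1999**, *127*, 25–41.
25. Bénilan, P.; Crandall, M.G. Completely accretive operators. In *Semigroup Theory and Evolution Equations*; Marcel Dekker, 1991; pp. 41–75.
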